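# Generically Para-Prox-Regular Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known rules for para-prox-regularity of a weighted sum require a constraint qualification on horizon subgradients. We ask whether the qualification can be dropped when the position of each summand is made part of the parameter and a null set of positions is discarded. The answer depends on how fast the prox-regularity constant $r$ grows with the subgradient $v$.

Consider the functions on $\mathbb R^n$ for which $r=O((1+|v|)^p)$. Their weighted sums are always para-prox-regular at almost every choice of rigid motions if and only if $p\le3$ for $n=1$, $p<2$ for $n=2$, and $p\le n/(n-1)$ for $n\ge3$. No continuity or semialgebraicity is assumed. Above the critical exponent, we construct two functions whose sum fails to be prox-regular in almost every relative position.

## 1 Introduction

Most calculus rules in nonsmooth analysis come with a constraint qualification. Such conditions are often difficult to verify, so it is useful to know when they hold for almost every member of a natural family of problems. This article settles that question for sums of prox-regular functions in general position.

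Prox-regularity, introduced by Poliquin and Rockafellar [9], asks that
$$f(x')\ge f(x)+\langle v,x'-x\rangle-\frac r2|x'-x|^2 \tag{1.1}$$
hold for subgradients $v\in\partial f(x)$, locally in $x$, $x'$, $f(x)$ and $v$. The parametric version is due to Levy, Poliquin and Rockafellar [7]. A sum rule under a qualification on horizon subgradients appears in [10]. Hare and Planiden [5] treat weighted sums under the same qualification, and they keep track of the prox-regularity parameters. They also show that shifting the argument of a single prox-regular function gives a para-prox-regular function.

We combine these two constructions of [5] and consider
$$F(x,\lambda,g)=\sum_{i=1}^m\lambda_if_i(g_ix), \tag{1.2}$$
where the $\lambda_i$ are positive weights and the $g_i$ are rigid motions of $\mathbb R^n$. *Is $F$ para-prox-regular at almost every $g$, with no qualification assumed?* Rotations are included because shifts alone cannot produce the qualification, even for smooth sets. Indeed, there is a $\mathcal C^2$ function on $\mathbb R^3$ whose critical values contain an interval [12], and its graph is tangent to a horizontal hyperplane for an open set of shifts.

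Generic qualification is known in several special settings. For convex functions it follows from the fact that the boundary of a convex set is null. Drusvyatskiy, Ioffe and Lewis [2] proved it for semialgebraic composite problems. Federer [3] showed that two sets of positive reach have no opposite normals at a common point after almost every rigid motion; see [6] for several sets and for translations. Fu, Pokorný and Rataj [4] extended this to sets defined by differences of convex functions. Results for sets cannot simply be applied to epigraphs. The epigraph of a prox-regular function need not have positive reach, and the motions in (1.2) form a null subset of the motions of $\mathbb R^{n+1}$.

What decides the question is the growth of $r$. We say that $f$ has order $p$ if (1.1) holds locally with $r$ proportional to $(1+|v|)^p$. Theorem 4.5 shows that the answer is yes for all functions of order $p$ exactly in the following range.

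| Dimension | Admissible orders |
|---|---|
| $n=1$ | $p\le3$ |
| $n=2$ | $p<2$ |
| $n\ge3$ | $p\le n/(n-1)$ |

The same range characterizes generic validity of the qualification itself. One step of the proof, Proposition 4.3, extends Federer's transversality statement to arbitrary lower semicontinuous functions.

Section 2 gives the definitions and a uniform sum rule. Section 3 presents two families of functions of order $p$. Section 4 studies horizon subgradients and contains the main theorem. Section 5 supplies the examples that make it sharp, and Section 6 lists some remaining questions.

## 2 Preliminaries

Functions take values in $\mathbb R\cup\{\infty\}$ and are lower semicontinuous (lsc). We use the regular, general and horizon subdifferentials $\hat\partial f$, $\partial f$ and $\partial^\infty f$ of [11, Def. 8.3]. In particular, a unit vector $u$ belongs to $\partial^\infty f(x)$ exactly when there are $x^\nu\to x$ and $v^\nu\in\hat\partial f(x^\nu)$ with
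$$f(x^\nu)\to f(x),\qquad |v^\nu|\to\infty,\qquad v^\nu/|v^\nu|\to u.$$
The indicator function of a set $L$ is $\delta_L$. The letter $C$ denotes constants that may change from line to line.

A rigid motion is a map $gx=Qx+a$ with $Q\in SO(n)$ and $a\in\mathbb R^n$. The group $G$ of rigid motions carries its Haar measure $\mu$, the product of the invariant probability measure on $SO(n)$ and Lebesgue measure. We also write $\mu$ for the associated outer measure, which is continuous along increasing unions.

**Definition 2.1** ([7, Def. 2.1], [5]). Let $F(x,\omega)$ be lsc, with $\omega$ ranging over a subset of a Euclidean space. Then $F$ is **para-prox-regular** at $(\bar x,\bar\omega)\in\operatorname{dom}F$ for $\bar v\in\partial_xF(\bar x,\bar\omega)$ if there exist $\epsilon>0$ and $r\ge0$ such that $F(\cdot,\omega)$ satisfies (1.1) whenever $v\in\partial_xF(x,\omega)$ and each of
$$|x-\bar x|,\quad|x'-\bar x|,\quad|v-\bar v|,\quad|\omega-\bar\omega|,\quad|F(x,\omega)-F(\bar x,\bar\omega)|$$
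is less than $\epsilon$. If this holds for all $\bar v\in\partial_xF(\bar x,\bar\omega)$, we omit mention of $\bar v$. When there is no parameter, the property is called **prox-regularity**.

The next definition is a local form of the $\varphi$-convexity of order $p$ studied by Degiovanni, Marino and Tosques [1].

**Definition 2.2.** Let $p\ge0$. A function $f$ has **order $p$** if for every $\bar x\in\operatorname{dom}f$ there exist $\epsilon>0$ and $c>0$ such that
$$f(x')\ge f(x)+\langle v,x'-x\rangle-c(1+|v|)^p|x'-x|^2 \tag{2.1}$$
whenever $|x-\bar x|<\epsilon$, $|x'-\bar x|<\epsilon$, $f(x)<f(\bar x)+\epsilon$ and $v\in\partial f(x)$.

Such a function is prox-regular at every point for every subgradient, and it also has every order greater than $p$. By taking limits, it suffices to check (2.1) for regular subgradients. Convex and lower-$\mathcal C^2$ functions have order $0$. Primal-lower-nice functions [8, 9], which include strongly amenable functions and indicators of sets of positive reach, have order $1$.

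For $p\ge1$, order $p$ is preserved under composition with a $\mathcal C^2$ diffeomorphism. This follows from the chain rule [11, Ex. 10.7], because the additional Taylor error is $O(|v||x'-x|^2)$.

For the sum (1.2), write $g_ix=Q_ix+a_i$. The **qualification** at a pair $(x,g)$ with all $f_i(g_ix)$ finite is the condition
$$u_i\in\partial^\infty f_i(g_ix),\quad\sum_iQ_i^*u_i=0\quad\Longrightarrow\quad u_1=\dots=u_m=0. \tag{2.2}$$
We use two standard facts.

- Under (2.2), $\partial_xF(x,\lambda,g)\subset\sum_i\lambda_iQ_i^*\partial f_i(g_ix)$ for all $\lambda>0$ [11, Cor. 10.9].
- Suppose $(x^\nu,f(x^\nu))\to(x,f(x))$. Then $\partial^\infty f(x)$ contains all limits of vectors in $\partial^\infty f(x^\nu)$, and all limits of $t^\nu v^\nu$ with $t^\nu\searrow0$ and $v^\nu\in\partial f(x^\nu)$ [11, Prop. 8.7].

The following lemma adapts the bounded-multiplier argument of [10] to our setting.

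**Lemma 2.3.** *Let $f_1,\dots,f_m$ have order $p$, and let (2.2) hold at $(\bar x,\bar g)$. Then $F$ is para-prox-regular at $(\bar x,\bar\lambda,\bar g)$, with parameter $(\lambda,g)$, for every $\bar\lambda>0$.*

**Proof:** Consider any sequence $(x^\nu,\lambda^\nu,g^\nu)\to(\bar x,\bar\lambda,\bar g)$ along which $\limsup F\le F(\bar x,\bar\lambda,\bar g)$. Each summand is lsc, so $f_i(g_i^\nu x^\nu)\to f_i(\bar g_i\bar x)$ for every $i$. Condition (2.2) holds at $(x^\nu,g^\nu)$ for large $\nu$, since otherwise we could normalize the violating vectors and pass to a limit. Thus any $v^\nu\in\partial_xF(x^\nu,\lambda^\nu,g^\nu)$ has the form
$$v^\nu=\sum_i\lambda_i^\nu(Q_i^\nu)^*v_i^\nu,\qquad v_i^\nu\in\partial f_i(g_i^\nu x^\nu).$$
The ratio $\max_i|v_i^\nu|/(1+|v^\nu|)$ is bounded. If it were not, division by $\max_i|v_i^\nu|$ would contradict (2.2) in the limit.

Since the sequence was arbitrary, there exist $\epsilon,K>0$ with the following property. If $(x,\lambda,g)$ is within $\epsilon$ of $(\bar x,\bar\lambda,\bar g)$ and $F(x,\lambda,g)<F(\bar x,\bar\lambda,\bar g)+\epsilon$, then each $v\in\partial_xF(x,\lambda,g)$ has such a representation with $|v_i|\le K(1+|v|)$. After decreasing $\epsilon$, inequality (2.1) applies to each $f_i$ at $g_ix$, $g_ix'$ and $v_i$ when $|x'-\bar x|<\epsilon$. Multiplying by $\lambda_i$ and adding gives (2.1) for $F(\cdot,\lambda,g)$ with a uniform constant $c$. We may then take $r=2c(1+|\bar v|+\epsilon)^p$. ∎

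## 3 Examples

### 3.1 Basic Examples

Our first example has infinite slope on a prescribed set. For $E=\{0\}$, it shows that $\operatorname{sign}(x)|x|^{1-\theta}$ has order $1+1/\theta$.

**Example 3.1.** *Let $0<\theta<1$, and let $E\subset\mathbb R$ be a nonempty closed null set such that*
$$\int_J\operatorname{dist}(t,E)^{-\theta}\,dt\le C|J|^{1-\theta} \tag{3.1}$$
*for all intervals $J$ of length $|J|\le1$. Define $f(x):=\int_0^x\operatorname{dist}(t,E)^{-\theta}dt$. Then $f$ and $-f$ have order $p=1+1/\theta$.*

**Proof:** At $x\in E$ we have $(f(x+h)-f(x))/h\ge|h|^{-\theta}$, so neither function has a regular subgradient there. At $x\notin E$, put $d=\operatorname{dist}(x,E)$ and $v=f'(x)=d^{-\theta}$. It is enough to show, for $|h|\le1$, that
$$|f(x+h)-f(x)-vh|\le Cd^{-1-\theta}h^2=Cv^ph^2.$$
For $|h|\le d/2$, this holds because $f'$ has Lipschitz constant $Cd^{-1-\theta}$ on $[x-d/2,x+d/2]$. For $|h|>d/2$, inequality (3.1) bounds the left side by $C|h|^{1-\theta}+d^{-\theta}|h|\le Cd^{-1-\theta}h^2$. ∎

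### 3.2 Series of Penalties

The next example allows the domain of a function of order $p>1$ to have a rough boundary. We write points of $\mathbb R^n$ as $(x,y)\in\mathbb R^{n-1}\times\mathbb R$.

**Example 3.2.** *Let $p\ge1$, and let $\varphi_0\ge\varphi_1\ge\cdots$ be $\mathcal C^2$ functions on $\mathbb R^{n-1}$ with limit $\varphi$. Suppose the numbers $s_j>0$ satisfy*
$$2\le\frac{s_{j+1}}{s_j}\le C,\qquad\sup\|\nabla^2\varphi_j\|\le Cs_j^{p-1},\qquad\sum_js_j\sup(\varphi_j-\varphi)<\infty.$$
*Define*
$$f(x,y):=\sum_{j=0}^\infty s_j\max\{\varphi_j(x)-y,0\}.$$
*Then $\operatorname{dom}f$ is the closed set $\operatorname{epi}\varphi$, the function $f$ is continuous on this set, and $f$ has order $p$.*

**Proof:** The function $\varphi$ is a uniform limit, so it is continuous. The series converges uniformly on $\operatorname{epi}\varphi$ and diverges elsewhere. This proves the first two claims.

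Let $v\in\hat\partial f(z)$, where $z=(x,y)$. If $\varphi_j(x)>y$ for all $j$, then $(f(x,y+\tau)-f(z))/\tau\to-\infty$ as $\tau\searrow0$, which is impossible. So there is a least index $J$ with $\varphi_J(x)\le y$. Put $T_j(x',y')=s_j(\varphi_j(x')-y')$. On $\operatorname{epi}\varphi_J$ near $z$, the function $f$ equals the smooth function $\sum_{j<J}T_j$. Therefore
$$v=\sum_{j<J}\nabla T_j(z)+t(\nabla\varphi_J(x),-1)$$
for some $t\ge0$, and $t=0$ if $\varphi_J(x)<y$.

Let $A=\{j:\varphi_j(x)=y\}$. If $A$ is nonempty, it consists of consecutive indices starting at $J$. For $j\in A$, the nonnegative function $\varphi_J-\varphi_j$ vanishes at $x$, so $\nabla\varphi_j(x)=\nabla\varphi_J(x)$. If $A$ is finite, testing $v$ in the direction $(0,-1)$ gives $t\le\sum_{j\in A}s_j$. If $A$ is infinite, that sum is infinite.

In every case we can choose $N$ and $\vartheta\in[0,1]$ so that $T=\sum_{j<N}T_j+\vartheta T_N$ satisfies
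$$T\le f,\qquad T(z)=f(z),\qquad\nabla T(z)=v.$$
We have $\|\nabla^2T\|\le Cs_N^p$. If $N\ge1$, the last coordinate of $v$ shows that $|v|\ge s_{N-1}$. Hence $s_N\le C(1+|v|)$, and Taylor's theorem for $T$ gives (2.1). ∎

## 4 Horizon Subgradients

This section shows that horizon subgradients of functions of low order are too scarce to cancel in general position. We begin by interpreting them as normals.

**Definition 4.1.** Let $\beta\ge1$. A vector $u$ is a **$\beta$-normal** of $f$ at $x\in\operatorname{dom}f$ if for every $\eta>0$ there exists $\gamma>0$ such that
$$\langle u,x'-x\rangle\le\eta|x'-x|^\beta \tag{4.1}$$
whenever $|x'-x|<\gamma$ and $f(x')<f(x)+\gamma$.

When $p>1$, we cannot divide (2.1) by $|v|$ and let $|v|\to\infty$, because the quadratic term blows up. The next proof avoids this by halving a large subgradient repeatedly while controlling its direction and base point.

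**Lemma 4.2.** *Let $f$ have order $p\in(1,2)$. Then every $u\in\partial^\infty f(\bar x)$ is a $(2/p)$-normal of $f$ at $\bar x$.*

**Proof:** Assume $\bar x=0$, $f(0)=0$ and $|u|=1$. Take $\epsilon$ and $c$ from Definition 2.2. By enlarging $c$, we may replace $(1+|v|)^p$ by $|v|^p$ in (2.1) when $|v|\ge1$. In this proof $C$ depends only on $c$ and $p$.

Fix $0<\gamma<\min\{\epsilon,1\}$. Choose a closed ball $B$ about $0$, of radius $\rho<\epsilon$, on which $f>-\gamma$. Let $s\ge S$, where $S\ge2$ will be chosen depending only on $c$, $p$ and $\rho$. Take any $x_0$ and $v_0\in\partial f(x_0)$ with $|x_0|<\rho/2$, $f(x_0)<\gamma$ and $|v_0|\ge s$. Define
$$s_j=2^{-j}|v_0|,\qquad d_j=\gamma^{1/2}s_j^{-p/2},\qquad\theta_j=\gamma^{1/2}s_j^{p/2-1},$$
and let $J$ satisfy $s\le s_J<2s$. Both $d_j$ and $\theta_j$ increase geometrically, and $d_j\theta_j=\gamma/s_j$.

We construct, for $j\le J$, points $x_j\in B$ and subgradients $v_j=s_ju_j\in\partial f(x_j)$ with $f(x_j)<\gamma$ and $\frac12\le|u_j|\le2$. Given $x_j$ and $v_j$ with $j<J$, put $R=c(2s_j)^p$ and let $x_{j+1}$ minimize
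$$f(y)-\tfrac12\langle v_j,y-x_j\rangle+R|y-x_j|^2$$
over $y\in B$. Write $h=x_{j+1}-x_j$ and $D=f(x_j)-f(x_{j+1})-R|h|^2$. Inequality (2.1) and minimality give, respectively, the two inequalities
$$D\le-\langle v_j,h\rangle\le2D.$$
Hence $D\ge0$. It follows that $f(x_{j+1})\le f(x_j)$, that $R|h|^2\le2\gamma$ and that $D\le2\gamma$. Thus
$$|h|\le Cd_j,\qquad|\langle u_j,h\rangle|\le4\gamma/s_j. \tag{4.2}$$

For large $S$, the steps have total length at most $Cd_J<\rho/2$, so $x_{j+1}$ is interior to $B$. We can therefore take $v_{j+1}=\frac12v_j-2Rh\in\partial f(x_{j+1})$. Then
$$|u_{j+1}-u_j|=4R|h|/s_j\le C\theta_j.$$
For large $S$ these changes total at most $C\theta_J<\frac12$, and the induction continues.

Summing the geometric series gives $|x_j-x_0|\le Cd_j$ and $|u_j-u_0|\le C\theta_j$. Together with (4.2), this yields
$$|\langle u_0,x_J-x_0\rangle|\le\sum_{j<J}\left(\frac{4\gamma}{s_j}+C\theta_jd_j\right)\le\frac{C\gamma}s.$$
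Now let $x\in B$ satisfy $f(x)<\gamma$. By (2.1) at $x_J$ and the arithmetic-geometric mean inequality,
$$\begin{aligned}\langle u_0,x-x_J\rangle&\le\frac{2\gamma}{s}+Cs^{p-1}|x-x_J|^2+C\theta_J|x-x_J|\\&\le C\left(\frac\gamma s+s^{p-1}|x-x_J|^2\right).\end{aligned}$$
Since $s^{p-1}d_J^2\le\gamma/s$, we obtain
$$\langle u_0,x-x_0\rangle\le C\left(\frac\gamma s+s^{p-1}|x-x_0|^2\right).$$

Letting $(x_0,v_0)$ run through a sequence that defines $u$, we find $\langle u,x\rangle\le C(\gamma/s+s^{p-1}|x|^2)$ for all $s\ge S$. For small $x\ne0$ we may choose $s=(\gamma/|x|^2)^{1/p}$, which gives
$$\langle u,x\rangle\le C\gamma^{1-1/p}|x|^{2/p}.$$
As $\gamma$ can be arbitrarily small, $u$ is a $(2/p)$-normal. ∎

The next proposition assumes nothing beyond lower semicontinuity. Its proof is a covering argument, as is that of [4], and it uses Federer's device of moving outward along normals.

**Proposition 4.3.** *Let $n\ge2$ and $\beta=2-2/n$, and let $f_1,f_2$ be lsc on $\mathbb R^n$. For almost every $g=(Q,a)\in G$, there is no pair $(x,u)$ with $u\ne0$ such that $u$ is a $\beta$-normal of $f_1$ at $x$ and $-Qu$ is a $\beta$-normal of $f_2$ at $gx$.*

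**Proof:** Here $C$ depends only on $n$. For sets $H_1,H_2$ of pairs $(x,u)$, define
$$Z(H_1,H_2)=\{g:(gx,-Qu)\in H_2\text{ for some }(x,u)\in H_1\}.$$

*Step 1: a countable decomposition.* Let $f$ be either function, and consider all pairs $(x,u)$ with $u$ a unit $\beta$-normal of $f$ at $x$. Split them into countably many sets $H$, each with an integer $l\ge1$ and a unit vector $e$ such that:

- Definition 4.1 holds throughout $H$ with $\eta=1/4$ and $\gamma=1/l$;
- both $x$ and $f(x)$ vary by less than $1/l$ on $H$;
- $|u-e|\le1/4$ on $H$.

Any two base points of $H$ satisfy $|\langle e,x'-x\rangle|\le\frac12|x'-x|$. So the base points lie in a bounded part of a Lipschitz graph. In particular, there is $M<\infty$ such that their $\tau$-neighborhood has volume at most $M\tau$ for $\tau\le1$. It suffices to prove $\mu(Z(H_1,H_2))=0$ for two such sets, with constants $M_1$ and $M_2$.

*Step 2: uniformity.* Fix $\eta\in(0,1)$. Let $H^l$ consist of the pairs in $H$ for which Definition 4.1 holds with this $\eta$ and $\gamma=1/l$. Let $H^{l,q}$ consist of those $(x,u)\in H^l$ for which $f>f(x)-1/l$ on the open ball of radius $1/q$ about $x$. Then (4.1) holds for any two pairs $(x,u),(x',u')\in H^{l,q}$ with $|x-x'|<\min\{1/l,1/q\}$.

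By lower semicontinuity, $H^{l,q}$ increases to $H^l$ as $q\to\infty$. Also, $H^l$ increases to $H$. It is therefore enough to prove
$$\mu\big(Z(H_1^{l,q},H_2^{l,q})\big)\le CM_1M_2\eta^n, \tag{4.3}$$
since we may then let $q\to\infty$, $l\to\infty$ and $\eta\to0$, in that order.

*Step 3: a covering.* For small $\delta>0$, put $\theta=\eta\delta^{\beta-1}$ and $\tau=\delta/\theta$. Then $\delta\le\tau$, and $\tau\to0$ as $\delta\to0$. Considering the cases $t\le\delta$ and $t\ge\delta$ shows that
$$\eta t^\beta\le(\delta^2+t^2)/\tau\qquad(t\ge0). \tag{4.4}$$
To each $(x,u)\in H^{l,q}$ attach a tube, namely the $\delta$-neighborhood of the segment $x+[\tau/8,\tau/4]u$.

Suppose the tubes of $(x,u)$ and $(x',u')$ meet, and put $h=x'-x$. Then $|h-(tu-t'u')|\le2\delta$ for some $t,t'\in[\tau/8,\tau/4]$. In particular $|h|\le3\tau$, so for small $\delta$ inequality (4.1) applies in both directions. With (4.4), it gives
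$$|h|^2-2\delta|h|\le\langle tu-t'u',h\rangle\le\tfrac12(\delta^2+|h|^2).$$
Thus $|h|\le5\delta$. Next, $tt'|u-u'|^2\le|tu-t'u'|^2\le49\delta^2$, so $|u-u'|\le56\theta$. Finally, $\langle u,h\rangle$ and $\langle u',-h\rangle$ are both at most $26\theta\delta$. Altogether,
$$|x'-x|\le C\delta,\qquad|u'-u|\le C\theta,\qquad|\langle u,x'-x\rangle|\le C\theta\delta. \tag{4.5}$$

Each tube has volume at least $\tau\delta^{n-1}/C$, and all tubes lie in a set of volume at most $2M\tau$. A maximal disjoint family of tubes therefore has at most $CM\delta^{1-n}$ members. Consequently $H^{l,q}$ is covered by that many boxes of the form (4.5), each with a center $(x,u)$.

*Step 4: counting motions.* Suppose $(x,u)$ lies in a box with center $(x_1,u_1)$, and $(gx,-Qu)$ lies in a box with center $(x_2,u_2)$. Then
$$|Qu_1+u_2|\le C\theta,\qquad|gx_1-x_2|\le C\delta,\qquad|\langle u_2,gx_1-x_2\rangle|\le C\theta\delta.$$
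The first condition confines $Q$ to a set of measure at most $C\theta^{n-1}$. For each $Q$, the other two confine $a$ to a set of volume at most $C\theta\delta^n$. So each pair of boxes contributes at most
$$C(\theta\delta)^n=C\eta^n\delta^{n\beta}=C\eta^n\delta^{2n-2}.$$
There are at most $CM_1M_2\delta^{2-2n}$ pairs of boxes, which proves (4.3). ∎

On the line a different argument is needed, and it reaches a higher order.

**Lemma 4.4.** *Let $f$ have order $3$ on $\mathbb R$. Then $E(f):=\{x\in\operatorname{dom}f:\partial^\infty f(x)\ne\{0\}\}$ is a countable union of sets, each of which can be covered by $o(\delta^{-1/2})$ intervals of length $\delta$ as $\delta\to0$.*

**Proof:** The domain of $f$ is covered by countably many sets $U=\{x\in I:f(x)<\alpha\}$, with $I$ an open interval, such that (2.1) holds with $p=3$ and a fixed $c$ for all $x\in U$ and $x'\in I$. By reflection, it suffices to treat
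$$E=\{x\in U:1\in\partial^\infty f(x)\}.$$

We start with an observation. Suppose $x\in E$, $\sigma>0$, $b\in I$, $b<x$ and $f(b)-\sigma b>f(x)-\sigma x$. Then there is $z\in(b,x]$ with $f(z)-\sigma z\le f(x)-\sigma x$ and
$$f(t)\ge f(z)+\sigma(t-z)-c(1+\sigma)^3(t-z)^2\qquad(t\in I). \tag{4.6}$$
To see this, take $(x^\nu,f(x^\nu))\to(x,f(x))$ such that $f$ has a regular subgradient greater than $\sigma$ at $x^\nu$. Let $z^\nu$ minimize $f(t)-\sigma t$ on $[b,x^\nu]$. For large $\nu$ we have $z^\nu\ne b$ and $f(z^\nu)\le f(x^\nu)<\alpha$. By the choice of $x^\nu$, the point $z^\nu$ is an unconstrained local minimizer even if it equals $x^\nu$. Hence $\sigma\in\partial f(z^\nu)$. By (2.1) and lower semicontinuity, any cluster point $z$ has the stated properties.

Define
$$Z=\{x\in U:f(t)\ge f(x)-c(t-x)^2\text{ for all }t\in I\}.$$
This set is relatively closed in $U$ and contains every local minimizer of $f$ in $U$. Let $x\in E\cap Z$. For $b<x$ close to $x$, we have $f(t)-t>f(x)-x$ on $[b,x)$. The observation with $\sigma=1$ then gives (4.6) with $z=x$. Together with $x\in Z$, this makes $x$ a strict local minimizer of $f(t)-t/2$. So $E\cap Z$ is countable.

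The set $E\setminus Z$ is covered by countably many open intervals in $I$ that miss $Z$. On each of them $\hat f=\min\{f,\alpha\}$ is quasiconcave, since otherwise $f$ would have a local minimizer there with value below $\alpha$. Thus $\hat f$ is nondecreasing to the left of some point and nonincreasing to its right, where either part may be empty. The second part contains no point of $E$, because such points are limits of points of $U$ with positive regular subgradients.

It remains to treat $S=E\cap J$, where $J$ is a bounded open interval on which $\hat f$ is nondecreasing. By subdividing, we may assume that the $3|J|$-neighborhood of $J$ lies in $I$.

Let $x<x'$ belong to $S$, so that $f=\hat f<\alpha$ on $[x,x']$. Let $y\in(x,x')$ be a point where $w=f'(y)\ge0$ exists, and put $s=1+w$ and $d=y-x$. We claim that
$$s^2d\ge\kappa:=1/(130c).$$
Suppose not. At $b=x-3d$, inequality (2.1) gives
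$$f(b)\ge f(y)-4wd-16cs^3d^2\ge f(x)-8sd.$$
The observation therefore applies with $\sigma=3s$. Add (4.6) at $t=y$ to inequality (2.1) from $y$ to $z$. The result is
$$2s(y-z)\le65cs^3(y-z)^2.$$
Since $0<y-z\le4d$, this gives $s^2d\ge\kappa$, a contradiction.

Integrating the claim and using monotonicity, we get
$$2\sqrt{\kappa(x'-x)}\le f(x')-f(x)+x'-x.$$
As $f$ is bounded on $S$, the sums $\sum_i\sqrt{x_{i+1}-x_i}$ are uniformly bounded over finite increasing sequences in $S$, and hence in its closure $\bar S$. So $\bar S$ is null, and the lengths $\ell_i$ of its bounded gaps satisfy $\sum_i\sqrt{\ell_i}<\infty$. The $\delta$-neighborhood of $\bar S$ has measure at most
$$2\delta+\sum_i\min\{\ell_i,2\delta\}=o(\sqrt\delta),$$
by dominated convergence. This gives the required covering. ∎

We can now state the main result. The implication b)⇒c) and the last assertion use the examples of Section 5, which do not depend on this section.

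**Theorem 4.5.** *Let $n\ge1$ and $p\ge0$. The following are equivalent.*

*a) For every finite family $f_1,\dots,f_m$ of order $p$ on $\mathbb R^n$ and almost every $g\in G^m$, the qualification (2.2) holds at every $x$ where all $f_i(g_ix)$ are finite.*

*b) For every such family and almost every $\bar g\in G^m$, the sum (1.2) is para-prox-regular, with parameter $(\lambda,g)$, at every $(\bar x,\bar\lambda,\bar g)\in\operatorname{dom}F$ with $\bar\lambda>0$.*

*c) Either $n=1$ and $p\le3$, or $n=2$ and $p<2$, or $n\ge3$ and $p\le n/(n-1)$.*

*Moreover, suppose that $n=1$ and $p>3$, or that $n\ge2$ and $p>n/(n-1)$. Then there are two functions of order $p$ such that, for almost every $g\in G^2$ and every $\lambda>0$, the function $F(\cdot,\lambda,g)$ fails to be prox-regular at some point.*

**Proof:**

a)⇒b): This is Lemma 2.3.

c)⇒a): First let $n=1$, so that $g_ix=x+a_i$. If (2.2) fails, then at least two of the $u_i$ are nonzero. Hence $a_i-a_j\in E(f_i)-E(f_j)$ for some $i\ne j$. By Lemma 4.4, this difference set is a countable union of sets that can be covered by $o(\delta^{-1})$ intervals of length $2\delta$. It is therefore null.

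Now let $n\ge2$ and $\beta=2-2/n$. Increasing $p$ if necessary, we may assume $1<p<2$ and $2/p\ge\beta$. By Lemma 4.2, every horizon subgradient of every $f_i$ is a $\beta$-normal.

Suppose (2.2) fails at $x$ with $u_j\ne0$, and put $h=\sum_{i\ne j}f_i\circ g_i$. If $x'\to x$ and $\limsup h(x')\le h(x)$, then lower semicontinuity forces $f_i(g_ix')\to f_i(g_ix)$ for each $i\ne j$. It follows that
$$u=\sum_{i\ne j}Q_i^*u_i$$
is a $\beta$-normal of $h$ at $x$. Also, $-Q_ju=u_j$ is a nonzero $\beta$-normal of $f_j$ at $g_jx$. By Proposition 4.3, when the other motions are fixed, this confines $g_j$ to a null set.

The graph of $\partial^\infty f$ is Borel, being the preimage of a closed set under $(x,u)\mapsto(x,f(x),u)$. So the set of $g$ for which (2.2) fails somewhere with $u_j\ne0$ is a projection of a Borel set, and is measurable. By Fubini's theorem it is null. Taking the union over $j$ proves a).

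b)⇒c) and the last assertion: Take $m=2$. After the change of variable $z=g_1x$, the sum depends on $g$ only through $g_2g_1^{-1}$. For $n=1$ and $p>3$, use Example 5.2.

For $n\ge2$, let $f_2$ be the indicator of a hyperplane $L_0$, which has order $0$. The sum becomes $\lambda_1f_1+\delta_L$ with $L=g_1g_2^{-1}L_0$. This hyperplane is nonvertical for almost every $g$, so Example 5.3 covers $p>n/(n-1)$.

The only remaining case is $n=p=2$. The lines in Example 5.4 arise from a set of $g$ of positive measure, and their small vertical shifts arise from small changes of $g_2$. Hence b) fails in this case too. ∎

Since $p=1$ satisfies c) for all $n$, we obtain a statement free of the dimension.

**Corollary 4.6.** *If $f_1,\dots,f_m$ are primal-lower-nice on $\mathbb R^n$, then for almost every $\bar g\in G^m$ the sum (1.2) is para-prox-regular at every $(\bar x,\bar\lambda,\bar g)\in\operatorname{dom}F$ with $\bar\lambda>0$.*

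## 5 Advanced Examples

In this section we construct sums for which the conclusion of the sum rule fails. An **island** of a set is a nonempty compact subset that is relatively open in it. The following lemma turns islands of the domain into violations of (1.1).

**Lemma 5.1.** *Let $h$ be continuous on its closed domain.*

*a) Let $K$ be an island of $\operatorname{dom}h$, let $z\notin K$ satisfy $0\in\partial h(z)$, and let $r\ge0$. Then there is $z'\in K$ with $v':=(r+1)(z-z')\in\partial h(z')$, and (1.1) fails for $h$ at one of the triples $(x,v,x')=(z,0,z')$ and $(z',v',z)$.*

*b) Suppose the islands $K_j$ do not contain $\bar z$, and $\max_{z\in K_j}|z-\bar z|\to0$. Then $0\in\partial h(\bar z)$, and $h$ is not prox-regular at $\bar z$ for $0$.*

**Proof:** a) Let $z'$ minimize $h+\frac{r+1}2|\cdot-z|^2$ on $K$. It is a local minimizer on $\mathbb R^n$, so $v'\in\partial h(z')$. Adding the two instances of (1.1) would give $0\ge|z-z'|^2$, which is false.

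b) The minimizers of $h$ on the $K_j$ have subgradient $0$, and they converge to $\bar z$ together with their function values. Hence $0\in\partial h(\bar z)$. Now apply a) with $z=\bar z$ and $K=K_j$ for large $j$. ∎

Our first construction uses the classical splitting of base-four digits between two Cantor sets.

**Example 5.2.** *For every $p>3$, there are continuous functions $f_1,f_2:\mathbb R\to\mathbb R$ of order $p$ such that*
$$h(x):=\lambda_1f_1(x)+\lambda_2f_2(x-a)$$
*fails to be prox-regular at some point whenever $\lambda>0$ and $a$ is irrational.*

**Proof:** Put $\theta=1/(p-1)<1/2$ and
$$\Gamma=\Big\{\sum_{i\ge1}d_i4^{-i}:d_i\in\{0,1\}\Big\},\qquad E_1=\Gamma+\mathbb Z,\qquad E_2=-2\Gamma+\mathbb Z.$$
For either $E_1$ or $E_2$, an interval of length $4^{-j}$ meets $O(2^{i-j})$ gaps of generation $i\ge j$, each of length comparable to $4^{-i}$. It also meets $O(1)$ longer gaps. So the integral in (3.1) over this interval is at most
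$$C\sum_{i\ge j}2^{i-j}4^{-i(1-\theta)}\le C4^{-j(1-\theta)}.$$
By Example 3.1, the functions
$$f_1(x)=\int_0^x\operatorname{dist}(t,E_1)^{-\theta}dt,\qquad f_2(x)=-\int_0^x\operatorname{dist}(t,E_2)^{-\theta}dt$$
have order $p$.

The fractional part of $a$ has a unique representation $\bar x+2\bar y$ with $\bar x,\bar y\in\Gamma$. Hence $E_1\cap(E_2+a)=\bar x+\mathbb Z$. Both sets are perfect. The digits of $\bar x$ and $\bar y$ are not both eventually constant, so at least one of the two sets accumulates at $\bar x$ from both sides. Thus there is an open interval $J$ with endpoint $\bar x$ in which the two sets are disjoint and both accumulate at $\bar x$.

The function
$$D(t)=\lambda_1\operatorname{dist}(t,E_1)^{-\theta}-\lambda_2\operatorname{dist}(t,E_2+a)^{-\theta}$$
is continuous from $J$ to $[-\infty,\infty]$, and it equals $h'$ wherever it is finite. Arbitrarily close to $\bar x$ there are $t_1<t_2$ in $J$ with $D(t_1)=\infty$ and $D(t_2)=-\infty$. Given $\epsilon>0$, we find $t_1<x<x'<t_2$ with $h'(x)=\epsilon/2$ and $h'(x')=0$. In particular, $0\in\partial h(\bar x)$. Prox-regularity at $\bar x$ for $0$ with parameters $\epsilon$ and $r$ would imply $\epsilon/2\le r(x'-x)$. This is false when $t_1$ and $t_2$ are close enough to $\bar x$. ∎

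The next construction is self-similar, in the manner of Whitney's example [12]. Each cell contains enough smaller cells to approximate every affine function in a fixed bounded family.

**Example 5.3.** *Let $n\ge2$ and $p>n/(n-1)$. There is a function $f$ of order $p$ on $\mathbb R^n$, continuous on its closed domain, such that $\lambda f+\delta_L$ fails to be prox-regular at some point for every $\lambda>0$ and every nonvertical hyperplane $L$.*

**Proof:** Put $k=n-1$ and choose $\beta$ with $2/p<\beta<2k/(k+1)$. Let $\mathcal A$ be the set of affine functions $\ell(x)=\langle w,x\rangle+b$ on $\mathbb R^k$ with $|w|\le1$ and $|b|\le1$. Let $\rho>0$ be small.

*Step 1: the cells.* Choose a $(\rho^{\beta-1}/10)$-net $W$ in the unit ball with at most $C(1+\rho^{1-\beta})^k$ points. For each $w'\in W$, list affine functions $\langle w',x\rangle+b'$ with $b'$ running from $-3$ to $3$ in equal steps of size between $\rho^\beta/4$ and $\rho^\beta/2$. Concatenate these lists into $\ell_1,\dots,\ell_N$. By the choice of $\beta$,
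$$N\le C(1+\rho^{1-\beta})^k\rho^{-\beta}=o(\rho^{-k}).$$
For small $\rho$, we can therefore choose distinct points $c_1,\dots,c_N$ of the grid $5\rho\mathbb Z^k$ such that $|c_{i+1}-c_i|=5\rho$ and the closed balls $B(c_i,2\rho)$ lie in $\{1/2<|x|<1\}$. To do so, traverse the grid points of a fixed cube in that shell row by row, reversing direction at the ends.

We claim that for each $\ell\in\mathcal A$ there is an index $i$ with
$$\ell^+(x):=\rho^{-\beta}(\ell-\ell_i)(c_i+\rho x)\in\mathcal A. \tag{5.1}$$
Choose $w'\in W$ with $|w-w'|\le\rho^{\beta-1}/10$. Along the list for $w'$, the numbers $(\ell-\ell_i)(c_i)$ start nonnegative and end nonpositive. Consecutive numbers differ by at most $5\rho|w-w'|+\rho^\beta/2\le\rho^\beta$. So one of them has absolute value at most $\rho^\beta$. For that index, $|\ell^+(0)|\le1$ and $|\nabla\ell^+|=\rho^{1-\beta}|w-w'|\le1$, as claimed.

*Step 2: the islands.* Choose a smooth function $\psi_0$, with compact support in the open unit ball, such that
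$$\psi_0=\ell_i\text{ on }B(c_i,\rho),\qquad\psi_0(0)=-3,\qquad\psi_0=3\text{ on }\{|x|=1/4\}.$$
Define
$$\psi_{j+1}(x)=\rho^\beta\sum_{i=1}^N\psi_j\Big(\frac{x-c_i}\rho\Big),\qquad\psi=\sum_{j\ge0}\psi_j.$$
The summands of $\psi_{j+1}$ have disjoint supports. With $M=\sup|\psi_0|$, this gives
$$|\psi_j|\le M\rho^{j\beta},\qquad\|\nabla^2\psi_j\|\le C\rho^{j(\beta-2)},$$
where $C$ may now depend on $\rho$.

Let $\ell\in\mathcal A$. Since $\psi=\psi_0$ for $|x|\le1/2$, we have $\psi<\ell$ at $0$ and $\psi>\ell$ on $\{|x|=1/4\}$. So $\{\psi\le\ell\}$ has an island in $B(0,1/4)$. For the index in (5.1),
$$(\psi-\ell)(c_i+\rho x)=\rho^\beta(\psi-\ell^+)(x)\qquad(|x|\le1).$$
Iteration produces nested closed balls $B_j$ of radius $\rho^j$, and islands $K_j\subset B_j\setminus B_{j+1}$ of $\{\psi\le\ell\}$. These islands shrink to the common point of the $B_j$ and do not contain it.

*Step 3: the function.* Let $e$ be a unit vector in $\mathbb R^k$, and define
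$$\varphi(x)=\sum_{q\ge1}\psi(x-3qe),\qquad\varphi_j(x)=M\rho^{j\beta}+\sum_{q\ge1}\sum_{i\le j}\psi_i(x-3qe).$$
For $\rho^\beta\le1/2$, the $\varphi_j$ decrease to $\varphi$, and
$$\varphi_j-\varphi\le2M\rho^{j\beta},\qquad\|\nabla^2\varphi_j\|\le C\rho^{j(\beta-2)}.$$
Put $\sigma=(2-\beta)/(p-1)$ and $s_j=\rho^{-j\sigma}$. Since $p\beta>2$, we have $0<\sigma<\beta$. For small $\rho$, Example 3.2 gives a function $f_0$ of order $p$ that is continuous on its domain $\operatorname{epi}\varphi$.

Choose a smooth positive function $\zeta$ on $\mathbb R^k$ that equals $q^2$ on $B(3qe,1)$ for each $q\ge1$, and define
$$f(x,y):=f_0(x,y/\zeta(x)).$$
This is a composition with a diffeomorphism, so $f$ has order $p$.

Let $L$ be the graph of any affine function $\ell$. The domain of $\lambda f+\delta_L$ is the part of $L$ lying over $\{\zeta\varphi\le\ell\}$. For large $q$, the function $x\mapsto q^{-2}\ell(x+3qe)$ belongs to $\mathcal A$. Step 2 then provides islands over $B(3qe,1)$ to which Lemma 5.1 b) applies. ∎

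The last example shows why the critical exponent is excluded in the plane. At order $2$, Example 3.2 allows the boundary of the domain to turn through angles that are square summable but not summable.

**Example 5.4.** *Let $P\subset\mathbb R$ be a compact nowhere dense set of positive measure. There is a function $f$ of order $2$ on $\mathbb R^2$ with the following property. For any $\bar x\in P$ and $w\ne0$, let $L_b$ be the line $y=w(x-\bar x)+b$. Then the family $h_b:=f+\delta_{L_b}$ is not para-prox-regular at $\bar z=(\bar x,0)$, $\bar b=0$, for the subgradient $0$.*

**Proof:** By mollification, choose smooth functions $\chi_i:\mathbb R\to[0,1]$ that vanish on $P$, equal $1$ where $\operatorname{dist}(\cdot,P)\ge8^{-i}$, and satisfy $|\chi_i'|\le C8^i$ and $|\chi_i''|\le C8^{2i}$. Define $\varphi_0=0$ and
$$\varphi_j(x)=-\sum_{i=1}^j\chi_i(x)\frac{1-\cos8^ix}{i\,8^i},\qquad s_j=\frac{8^j}{j+1}.$$
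The $\varphi_j$ decrease to a function $\varphi$ that vanishes on $P$, and
$$|\varphi_j''|\le Cs_j,\qquad0\le\varphi_j-\varphi\le\frac{C8^{-j}}{j+1}. \tag{5.2}$$
Since $\sum_j(j+1)^{-2}<\infty$, Example 3.2 gives a function $f\ge0$ of order $2$. It is continuous on its domain $\operatorname{epi}\varphi$ and vanishes for $y\ge0$.

We first show that $\xi(x):=\varphi(x)-w(x-\bar x)$ is monotone on no interval. Every interval contains an open interval $J$ on which $\chi_i=1$ for all large $i$. For either choice of sign, each component of $\{\pm\sin8^ix\ge1/2\}$ contains a component of $\{\pm\sin8^{i+1}x\ge1/2\}$. So there are points $x_\pm\in J$ with $\pm\sin8^ix_\pm\ge1/2$ for all large $i$. Divergence of the harmonic series gives $\varphi_j'(x_\pm)\to\mp\infty$. By (5.2),
$$\big|8^j\big(\varphi(x+8^{-j})-\varphi(x)\big)-\varphi_j'(x)\big|\le C/(j+1).$$
Hence the difference quotients of $\xi$ take both signs in $J$.

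It follows that $\xi$ is quasiconcave on no interval. So arbitrarily close to $\bar x$ there are $t_1<t_2<t_3$ with
$$b:=\xi(t_2)<\min\{\xi(t_1),\xi(t_3)\}.$$
The domain of $h_b$ is the part of $L_b$ lying over $\{\xi\le b\}$. Its portion over $[t_1,t_3]$ is therefore an island $K$. As the $t_i$ tend to $\bar x$, we have $b\to0$, the islands $K$ tend to $\bar z$, and $\max_Kh_b\to0$.

Because $w\ne0$, we can also choose points $z\in L_b\setminus K$ in the upper half-plane with $z\to\bar z$. Each such $z$ minimizes $h_b$, with value $0$, so $0\in\partial h_b(z)$. Likewise $0\in\partial h_0(\bar z)$. For any fixed $r$, Lemma 5.1 a) now gives violations of (1.1) for $h_b$ in which the points tend to $\bar z$, while the subgradients, function values and parameters tend to $0$. Hence no pair $(\epsilon,r)$ satisfies Definition 2.1. ∎

## 6 Open Questions

Two questions remain near the boundary of Theorem 4.5. First, Example 5.4 defeats uniformity in the parameter, but it does not decide whether a sum of functions of order $2$ in the plane is prox-regular for almost every fixed choice of motions. Second, the covering argument has room to spare below the critical exponent. It would be interesting to determine the largest possible Hausdorff dimension of the exceptional set of motions as a function of $n$ and $p$.
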